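\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\B}{\mathbb B}
\newcommand{\ent}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}

\title{A distribution-free central limit theorem for kernel entropy estimators of Poisson marked point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
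We study the moving-window kernel estimator of Alonso-Ruiz and Spodarev for the entropy of the marks of a Poisson marked point process, with marks in a compact Riemannian manifold. For arbitrary mark distributions, window sizes and bandwidths, we give a necessary and sufficient condition for asymptotic normality, together with a Berry--Esseen bound. In the usual range of bandwidths $b_n$, the worst-case rate in a window $B_n$ is exactly of order $\log(1/b_n)|B_n|^{-1/2}$. If the log-density has a third moment, the rate is $|B_n|^{-1/2}$, and we identify the limiting variance and the first Edgeworth term. The results cover both the original estimator and its two-sample modification.
\end{abstract}

\section{Introduction}

The spread of a probability density $f$ on a Riemannian manifold $M$ with volume measure $\upsilon$ can be measured by its \emph{differential entropy}
\[
\ent_f=-\int_M f\log f\,d\upsilon .
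\]
If $f$ describes the directions of the fibres in a material, local changes of $\ent_f$ indicate defects. Tests for such changes rest on the normal approximation of an estimator of $\ent_f$; see~\cite{AS2}.

Alonso-Ruiz and Spodarev~\cite{AS} proposed such an estimator for a Poisson marked point process (MPP) of intensity $\lambda$ on $\R^d$ with marks in a compact manifold of dimension $p$. At each point of a cube $B_n$, the density is estimated with bandwidth $b_n$ from a translate of a smaller cube $B_n'$, and the logarithms are averaged. Their main result \cite[Theorem 5.7]{AS} is derived from the theory of $m$-dependent fields~\cite{CS}. It bounds the Kolmogorov distance $\Delta_n$ to the normal law by a multiple of $|B_n'|^2|B_n|^{-1/2}$, so it gives a central limit theorem (CLT) only if $|B'_n|=o(|B_n|^{1/4})$. It assumes that $f$ is $C^2$ and bounded away from zero on its support. Moreover, it concerns a modified estimator which needs an independent copy of the MPP. The case of the original estimator was left open.

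For i.i.d.\ samples, kernel estimators of this type go back to~\cite{AL}, and their asymptotics under conditions on smoothness and tails were studied in~\cite{Joe,HM}. For nearest neighbour estimators of entropy, CLTs and rates under conditions on the density can be found in~\cite{PY,DF,BSY,SBP}. Normal approximation of general Poisson functionals is treated in~\cite{LPS,LSY,Tra,TY}. Those bounds need moment estimates and a lower variance bound as input, and they are typically applied to scores determined by a few neighbouring points. Here a score depends on an unbounded number of points. We know of no published improvement of \cite[Theorem 5.7]{AS}.

Our main result, Theorem~\ref{thm:main}, applies to both estimators, to all cubes $B_n'\subseteq B_n$, and to every mark distribution, with or without a density. It shows that the CLT holds if and only if an explicit effective sample size $\Theta_n$ tends to infinity, and that $\Delta_n\le C\log(2+\Theta_n)/\sqrt{\Theta_n}$. If $\lambda|B_n'|b_n^p\ge1$ (in~\cite{AS} this quantity tends to infinity), it gives
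\[
\Delta_n\le\frac{C}{\sqrt{\lambda|B_n|}}\,\min\Big\{\log\frac{e}{b_n},\ 1+\int_M f(\log^+f)^3\,d\upsilon\Big\},
\]
with $C$ independent of the mark distribution. Thus the factor $|B_n'|^2$ disappears, as do the smoothness and positivity assumptions. The logarithm is attained in the worst case. For a fixed density, Theorem~\ref{thm:edge} gives the limiting variance and an Edgeworth expansion, and shows that the order $|B_n|^{-1/2}$ is optimal.

The reason for the improvement is that one point affects many summands, but its total effect on them is bounded, whatever the mark distribution. This follows from the covering argument of distribution-free kernel regression~\cite{DW,SS}. We combine it with the covariance identity behind~\cite{LPS} and with Tikhomirov's differential equation for the characteristic function~\cite{Tik,ER}. As in~\cite{AS}, the centring uses the mean of the estimated log-density; the bias is not studied here.

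Section~\ref{sec:pre} collects facts on Poisson processes and manifolds. Section~\ref{sec:kde} contains distribution-free bounds for the density estimator. In Section~\ref{sec:ent} we define the entropy estimators and determine the order of their variance. The limit theorems are stated and proved in Section~\ref{sec:clt}.

\section{Preliminaries}\label{sec:pre}

\subsection{Poisson marked point processes}

Let $\Psi=\{(Y_i,\xi_i)\}_{i\ge1}$ be a Poisson process on $\R^d\times M$ with intensity measure $\lambda\,dy\,P(d\eta)$, where $P$ is any probability measure on $M$. Let $\Psi^*=\{(Y_i^*,\xi_i^*)\}_{i\ge1}$ be an independent copy. We write $\xi$ for a mark with law $P$, and $f=dP/d\upsilon$ when this density exists. For a function $v$ on $M$, $\E v$ means $\E v(\xi)$.

We recall some facts from \cite[Chapters 4, 18 and 20]{LP}. Let $\Xi$ be a Poisson process with finite intensity measure $\mu$ on a space $\X$. For a function $G$ of finite configurations $\omega$, put $D_zG(\omega)=G(\omega+\delta_z)-G(\omega)$ and $D^2_{z,z'}=D_{z'}D_z$. An omitted argument is $\Xi$. We write $\|\cdot\|_l$ for the norm of $L^l(\Pro)$, and
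\[
I(v)=\int v\,d(\Xi-\mu),\qquad \tn{V}^2=\E\int|V_z|^2\mu(dz).
\]
The \emph{Mecke formula} states that, for $G\ge0$,
\[
\E\sum_{x_1,\dots,x_l\in\Xi\text{ distinct}}G(x_1,\dots,x_l,\Xi)=\int\E\, G(x_1,\dots,x_l,\Xi+\delta_{x_1}+\dots+\delta_{x_l})\,d\mu^l .
\]
For square integrable $G$, the chaos expansion and the Poincar\'e inequality give
\begin{equation}\label{eq:var}
\int|\E D_zG|^2d\mu+\frac12\int|\E D^2_{z,z'}G|^2d\mu^2\le\Var G\le\tn{DG}^2 .
\end{equation}

For $\varrho\in[0,1]$, construct $\Xi^\varrho$ by keeping each point of $\Xi$ with probability $\varrho$ and adding an independent Poisson process of intensity $(1-\varrho)\mu$. The pair $(\Xi,\Xi^\varrho)$ is exchangeable, and $\mathcal P_\varrho G=\E[G(\Xi^\varrho)\mid\Xi]$ is a contraction of every $L^l(\Pro)$. For centred $X$ put $U_z^X=\int_0^1\mathcal P_\varrho D_zX\,d\varrho$. Then
\begin{equation}\label{eq:cov}
\E[XG]=\E\int U^X_zD_zG\,\mu(dz),\qquad \tn{U^X}^2\le\Var X,
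\end{equation}
and $D_{z'}U_z^X=\int_0^1\varrho\,\mathcal P_\varrho D^2_{z,z'}X\,d\varrho$. We use these formulas only for functionals which grow at most polynomially in the number of points, so their integrability conditions hold.

\subsection{Space of marks}

Let $M$ be a compact smooth Riemannian manifold of dimension $p\geq 1$ without boundary, with geodesic distance $d_M$. Fix $r_0\in(0,1)$ smaller than the injectivity radius. On $\{d_M(\eta,\zeta)\le r_0\}$ the volume density function $\theta_\eta(\zeta)$, that is, the Jacobian of $\exp_\eta$ at $\exp_\eta^{-1}\zeta$, is symmetric in $(\eta,\zeta)$ and bounded away from $0$ and $\infty$; see \cite[Chapter 6]{Bes}. Also $\theta_\eta(\eta)=1$. By compactness, balls of radius $s$ have volume of order $s^p$, uniformly in the centre and in bounded $s$.

\section{Kernel density estimator of the mark distribution}\label{sec:kde}

\subsection{The estimator}

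Let $B_n=[0,p_n)^d$ and $B_n'=[0,m_n)^d$. Throughout, we assume the following about the windows, the bandwidth and the measurable kernel $K\colon[0,\infty)\to[0,\infty)$.
\begin{itemize}
\item[(b1)] $0<m_n\le p_n$ and $0<b_n\le r_0$.
\item[(K1)] $K$ is bounded and vanishes outside $[0,1]$, and $\int_{\R^p}K(\|x\|)\,dx=1$.
\item[(K2)] $\inf_{[0,r_1]}K>0$ for some $r_1\in(0,1]$.
\end{itemize}
We often drop the index $n$. Put
\[
N=\lambda|B_n|,\qquad \nu=\lambda|B_n'|b^p,\qquad k(\eta,\zeta)=\frac{K(d_M(\eta,\zeta)/b)}{\theta_\eta(\zeta)} .
\]
The function $k$ is symmetric and bounded by a constant $w_0$. In normal coordinates one sees that $\int k(\eta,\zeta)\,\upsilon(d\zeta)=b^p$. Define
\[
T(y,\eta)=\sum_{i:\,Y_i\ne y}\one\{Y_i\in B_n'+y\}\,k(\eta,\xi_i).
\]
Then $T(y,\eta)/\nu$ is the density estimator $\hat f_{B_n'+y}(\eta)$ of~\cite{Pel,AS}, with a possible point at $y$ left out. Its mean is $f_b(\eta)=b^{-p}\int k(\eta,\zeta)P(d\zeta)$. We set
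\begin{equation}\label{eq:Theta}
t(\eta)=\nu f_b(\eta),\qquad q=\E\,\frac{t(\xi)}{1+t(\xi)},\qquad \Theta=\Theta_n=Nq .
\end{equation}

Since $T=0$ with positive probability, we fix a regularised logarithm $\varphi$:
\begin{itemize}
\item[(L)] $\varphi\in C^2([0,\infty))$, $\varphi'>0$, and for some $v_0\ge0$ one has $\varphi(v)=\log(v+v_0)$ for all large $v$.
\end{itemize}
Finally, let
\[
\ell(\eta)=\E\,\varphi(T(y,\eta)),\qquad \bar\ell=\E\,\ell(\xi),\qquad u_n=\bar\ell-\ell .
\]
Unless stated otherwise, the constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d,M,r_0,K,\varphi$ and on the order of the moment considered. They do not depend on $\lambda$, $P$, the windows or the bandwidth.

\subsection{Distribution-free bounds}

The Voronoi cells of a maximal $(r_1b/2)$-separated subset of $M$ form a partition $\{Q_j\}$ into sets of diameter at most $r_1b$. Write $i\sim j$ if $Q_i$ and $Q_j$ are at distance at most $b$. By comparing volumes, there are at most $Cb^{-p}$ cells, and each has at most $C$ neighbours. Put $t_j=\lambda|B_n'|P(Q_j)$. Part (i) of the next lemma is the covering bound of~\cite{DW,SS}.

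\begin{lemma}\label{lem:cover}
For every $P$:
\begin{itemize}
\item[(i)] $\displaystyle\sup_\zeta\int\frac{k(\eta,\zeta)}{b^pf_b(\eta)}P(d\eta)\le C$;
\item[(ii)] $\E[1/f_b]\le C$ and $q\ge c\min\{1,\nu\}$;
\item[(iii)] $q\asymp\sum_jP(Q_j)\min\{1,t_j\}$ and $\max_jt_j+\sup t\le C(1+\Theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (K2), $b^pf_b\ge cP(Q_j)$ on $Q_j$, so $\int_{Q_j}(b^pf_b)^{-1}dP\le C$. Summing over the cells within distance $b$ of $\zeta$ gives (i). Summing over all cells gives $\E[1/f_b]\le C$. By Jensen's inequality, $q\ge(1+\E[1/t])^{-1}\ge(1+C/\nu)^{-1}$.

On $Q_j$ we have $ct_j\le t\le C\sum_{i\sim j}t_i$. The first claim of (iii) follows, because
\begin{equation}\label{eq:rearr}
P(Q_j)\min\{1,t_i\}\le P(Q_j)\min\{1,t_j\}+P(Q_i)\min\{1,t_i\}.
\end{equation}
Since $NP(Q_j)\ge t_j$, it implies $\Theta\ge ct_j\min\{1,t_j\}$ for each $j$. This gives the second claim.
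\end{proof}

The error made in replacing $T$ by its mean will be measured by
\[
Z_t(v)=\frac{1+|v-t|}{1+t}\Big(1+\frac{1+t}{1+v}\Big)^3,\qquad t,v\ge0 .
\]

\begin{lemma}\label{lem:Z}
For $0\le s\le2w_0$ we have $Z_t(v+s)\asymp Z_t(v)$ and
\begin{equation}\label{eq:taylor}
|\varphi(v+s)-\log(1+t)|+|(1+t)\varphi'(v+s)-1|+|(1+t)^2\varphi''(v+s)+1|\le CZ_t(v).
\end{equation}
If $T=T(y,\eta)$, $t=t(\eta)$ and $l\in\mathbb N$, then $\|Z_t(T)\|_l\le C(1+t)^{-1/2}$, and $\E T^l\le Ct$ when $t\le1$. Moreover,
\begin{equation}\label{eq:ell}
|\ell-\log(1+t)|\le C(1+t)^{-1/2},\qquad \frac{ct}{1+t}\le\ell-\varphi(0)\le Ct .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is clear from the definition. For $j=0,1,2$, the $j$th derivatives of $\varphi(v)$ and $\log(1+v)$ differ by at most $C(1+v)^{-j-1}$. By the mean value theorem, the corresponding term of~\eqref{eq:taylor} is therefore at most
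\[
C(1+t)^j(1+|v-t|)(1+\min\{v,t\})^{-j-1}\le CZ_t(v).
\]

The $j$th cumulant of $T$ lies in $[0,w_0^{j-1}t]$. Hence $\|T-t\|_l\le C(1+t)^{1/2}$, and $\E T^l\le Ct$ for $t\le1$. Markov's inequality gives $\Pro(T<t/2)\le C(1+t)^{-l}$, so $(1+t)/(1+T)$ has bounded moments of every order. H\"older's inequality now bounds $\|Z_t(T)\|_l$, and the first part of~\eqref{eq:ell} follows from~\eqref{eq:taylor}.

Since $\varphi'(v)\asymp1/(1+v)$, we have $cv/(1+v)\le\varphi(v)-\varphi(0)\le Cv$. Together with
\[
t^2\le\E[T/(1+T)]\,\E[T(1+T)]\le Ct(1+t)\,\E[T/(1+T)],
\]
this gives the second part.
\end{proof}

\begin{lemma}\label{lem:u}
If $\nu\ge1$, then $\E|u_n|^3\le C\log(e/b)(1+\E u_n^2)$. If in addition $P$ has a density $f$, then $\E|u_n|^3\le C(1+\E(\log^+f)^3)$.
\end{lemma}

\begin{proof}
Put $W=\log(f_b+1/\nu)$. By~\eqref{eq:ell},
\begin{equation}\label{eq:W}
\ell=\log\nu+W+O\big((1+t)^{-1/2}\big).
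\end{equation}
Lemma~\ref{lem:cover}(ii) gives $\E e^{W^-}\le C$. Thus $u_n$ and $\E W^+-W^+$ are at bounded distance in $L^3(P)$. The first claim follows from $0\le W^+\le C\log(e/b)$. The second follows from
\begin{equation}\label{eq:Wplus}
W^+\le\log2+\log^+f+\log^+(f_b/f),\qquad \E[f_b/f]\le\int f_b\,d\upsilon=1 .
\end{equation}
\end{proof}

The last lemma of this section is needed only for the Edgeworth expansion. Let
\[
\mathcal K_nv(\eta)=\frac{b^{-p}\int k(\eta,\zeta)v(\zeta)P(d\zeta)}{f_b(\eta)+1/\nu}.
\]

\begin{lemma}\label{lem:conv}
Let $P$ have a fixed density $f$ with $\E(\log^+f)^3<\infty$, and let $b_n\to0$ and $\nu_n\to\infty$. Then $u_n\to u:=-\log f-\ent_f$ in $L^3(P)$. Moreover, $\mathcal K_n$ and its adjoint $\mathcal K_n^*$ converge strongly to the identity on $L^2(P)$.
\end{lemma}

\begin{proof}
The operators $J_bv=b^{-p}\int k(\cdot,\zeta)v(\zeta)\upsilon(d\zeta)$ are contractions of every $L^l(\upsilon)$, and $J_bv\to v$ uniformly for continuous $v$. Hence they converge strongly to the identity on $L^1(\upsilon)$. In particular $f_b\to f$ in $L^1(\upsilon)$, and $W\to\log f$ in $P$-probability. By~\eqref{eq:Wplus} and $\E e^{W^-}\le C$, the functions $|W|^3$ are uniformly integrable. Since $t\to\infty$ in probability, \eqref{eq:W} gives the first claim.

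We have $\mathcal K_n1\le1$ and, by Lemma~\ref{lem:cover}(i), $\mathcal K_n^*1\le C$. By Schur's test both operators are uniformly bounded, so it suffices to consider continuous $v$. As $k$ is supported in $\{d_M\le b\}$, it then suffices to prove that $\mathcal K_n1\to1$ and $\mathcal K_n^*1\to1$ in probability. The first statement holds because $\mathcal K_n1=t/(1+t)$. For the second, note that $\E\mathcal K_n^*1\le1$, while
\[
\mathcal K_n^*1\ge J_b\big(\min\{1,f/(f_b+1/\nu)\}\big)\longrightarrow\one\{f>0\}\quad\text{in }L^1(\upsilon).\qedhere
\]
\end{proof}

\section{Entropy estimator}\label{sec:ent}

\subsection{Definition of the estimator and its variance}

We consider
\begin{align*}
\widehat\ent_f(B_n)&=-\frac1N\sum_{i\ge1}\one\{Y_i\in B_n\}\big(\varphi(T(Y_i,\xi_i))-\log\nu\big),\\
\widehat\ent^*_f(B_n)&=-\frac1N\sum_{i\ge1}\one\{Y^*_i\in B_n\}\big(\varphi(T(Y^*_i,\xi^*_i))-\log\nu\big).
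\end{align*}
In all that follows, $\widehat\ent_n$ denotes either of them. Let $N_n$ be the number of points $Y_i$, respectively $Y_i^*$, in $B_n$, and put
\[
\hat\mu_{B_n}=-\frac{N_n}{N}(\bar\ell-\log\nu),\qquad \sigma_n^2=|B_n|\Var(\widehat\ent_n-\hat\mu_{B_n}).
\]

\begin{rem}
For $\varphi(v)=\log(v+K(0))$, $\widehat\ent_f(B_n)$ is exactly the original estimator \cite[(4.1)]{AS}. For $\varphi=\log$, $\widehat\ent_f^*(B_n)$ and $\hat\mu_{B_n}$ would be the modified estimator and the centring of \cite[Theorem 5.7]{AS}. That centring is infinite, since $\Pro(T=0)>0$, so some regularisation is unavoidable. Condition (L) allows $\varphi=\log$ outside an arbitrarily small neighbourhood of $0$. In~\cite{AS}, $\sigma_n^2$ is written as a covariance integral and then used as the variance; we use the exact variance.
\end{rem}

\begin{thm}\label{thm:var}
For every $P$, we have $\lambda\sigma_n^2\asymp q+\E u_n^2$.
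\end{thm}

The two estimators can be treated together. Divide all locations by $p_n$ and put $r_n=m_n/p_n$. Give the points of $\Psi$ the type $\iota=0$ and those of $\Psi^*$ the type $\iota=1$. Let $\iota_*=0$ for $\widehat\ent_f$ and $\iota_*=1$ for $\widehat\ent_f^*$. The relevant points form a Poisson process $\Xi$ on
\[
\X=[0,2)^d\times M\times\{0,\iota_*\}
\]
with intensity $\mu=N\bar\mu$, where $\bar\mu$ is the product of Lebesgue measure, $P$ and counting measure. Let $\B=[0,1)^d\times M\times\{\iota_*\}$, so that $\mu(\B)=N$ and $\mu(\X)\le2^{d+1}N$. Functions of the mark are regarded as functions on $\X$. For $x=(y,\eta,\iota)$ and $z=(y',\zeta,\iota')$ put
\[
w(x,z)=\one\{x\in\B,\ \iota'=0,\ y'-y\in[0,r_n)^d\}\,k(\eta,\zeta),\qquad T(x,\omega)=\sum_{z\in\omega}w(x,z).
\]
Then $N(\widehat\ent_n-\hat\mu_{B_n})=S(\Xi)$ almost surely, where
\[
S(\omega)=\sum_{x\in\omega\cap\B}\big(\bar\ell-\varphi(T(x,\omega-\delta_x))\big).
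\]
By the Mecke formula, $\E S=0$. We write $\Sigma^2=\Var S=\lambda N\sigma_n^2$.

\subsection{Proof of Theorem~\ref{thm:var}}

For $x\in\B$ let $\eps(x)=(1+t(x))^{-1/2}$ and $Z(x,\omega)=Z_{t(x)}(T(x,\omega))$, and set both to zero outside $\B$. By Lemma~\ref{lem:Z}, $\|Z(x)\|_l\le C\eps(x)$, and adding or removing one point changes $Z(x,\omega)$ by a bounded factor. Define
\[
\pi(x,z)=\frac{w(x,z)}{1+t(x)},\qquad Av(x)=\int\pi(x,z)v(z)\mu(dz),\qquad A^*v(z)=\int\pi(x,z)v(x)\mu(dx),
\]
and $a=A1+A^*1$. We have $A1=\one_\B\,t/(1+t)$, and $A^*1$ is at most the integral in Lemma~\ref{lem:cover}(i). Therefore
\begin{equation}\label{eq:schur}
a\le C,\qquad \int A1\,d\mu=\int A^*1\,d\mu=\Theta,\qquad \pi(x,z)\le C\eps(x)^2\le C .
\end{equation}
In particular, $A$ and $A^*$ have norm at most $C$ on every $L^l(\mu)$.

Write $\nabla(x,z,\omega)=\varphi(T(x,\omega)+w(x,z))-\varphi(T(x,\omega))\ge0$. From the definition of $S$,
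\begin{align}
D_zS(\omega)&=\one_\B(z)\big(\bar\ell-\varphi(T(z,\omega))\big)-\sum_{x\in\omega}\nabla(x,z,\omega-\delta_x),\label{eq:D1}\\
D^2_{z,z'}S(\omega)&=-\nabla(z,z',\omega)-\nabla(z',z,\omega)\notag\\
&\qquad-\sum_{x\in\omega}\int_0^{w(x,z)}\!\!\int_0^{w(x,z')}\varphi''(T(x,\omega-\delta_x)+s+s')\,ds'\,ds.\notag
\end{align}
By~\eqref{eq:taylor}, $\nabla(x,z,\omega)=\pi(x,z)(1+O(Z(x,\omega)))$ and
\begin{equation}\label{eq:D2}
D^2_{z,z'}S=-\pi(z,z')-\pi(z',z)+\sum_{x\in\Xi}\pi(x,z)\pi(x,z')+O(H_{z,z'}),
\end{equation}
where
\[
H_{z,z'}=\pi(z,z')Z(z)+\pi(z',z)Z(z')+\sum_{x\in\Xi}\pi(x,z)\pi(x,z')Z(x).
\]

The next two lemmata control the first and second differences. Put
\[
g_n=\one_\B u_n-A^*1,\qquad \bar\eps=\eps+(A^*\eps)^{1/8}.
\]
By~\eqref{eq:schur} and Lemma~\ref{lem:cover}(ii),
\begin{equation}\label{eq:eps}
\bar\eps\le C,\qquad \int\bar\eps^{\,8}d\mu\le C\int\eps\,d\mu\le CN\nu^{-1/2}.
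\end{equation}

\begin{lemma}\label{lem:D1}
For $l=1,\dots,4$ we have $\E|D_zS-g_n(z)|^l\le Ca(z)$. If $\omega$ has at most three points, then
\[
\|D_zS(\Xi+\omega)-g_n(z)\|_8\le C\Big(\bar\eps(z)+\sum_{x\in\omega}\bar\eps(x)\Big).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:D1},
\[
D_zS-g_n(z)=\one_\B(z)\big(\ell(z)-\varphi(T(z,\Xi))\big)-I(\pi(\cdot,z))+O\Big(\sum_{x\in\Xi}\pi(x,z)Z(x)\Big).
\]
By Lemma~\ref{lem:Z}, the first term is $O(Z(z)+\eps(z))$, and also $O(T(z,\Xi)+t(z))$. Hence its $l$th absolute moment is at most $C\one_\B\min\{1,t\}\le Ca$, and its $L^8$ norm is at most $C\eps$.

The second term has cumulants $\int\pi(x,z)^j\mu(dx)\le CA^*\eps(z)\le C$ for $j\ge2$. So its even moments are at most $CA^*\eps(z)\le Ca(z)$. Its first absolute moment is at most $2A^*1(z)$, and the third is bounded by the Cauchy--Schwarz inequality.

For the third term, expand the $l$th power and group equal points. The Mecke formula and H\"older's inequality bound its mean by $C\sum_{j=1}^l(A^*\eps(z))^j\le CA^*\eps(z)$, for $l\le 8$.

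Finally, adding $\omega$ changes each $Z$ by a bounded factor, and each $x\in\omega$ contributes a further term $O(\pi(x,z)(1+Z(x)))$. Its $L^8$ norm is at most $C\eps(x)$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $V_{z,z'}\ge0$ be functionals and $v\ge0$ a function on $\X$ such that
\begin{equation}\label{eq:adm}
\|V_{z,z'}(\Xi+\omega)\|_8\le v(z)+v(z')+\sum_{x\in\omega}v(x)
\end{equation}
whenever $\omega$ has at most two points. Then, for every $\varrho\in[0,1]$,
\[
\tn{\int|D^2_{z,\cdot}S|\,V_{z,\cdot}(\Xi^\varrho)\,\mu(dz)}^2\le C\int v^2a\,d\mu .
\]
Moreover, for every $v\ge0$,
\[
\tn{\int H_{z,\cdot}\,v(z)\,\mu(dz)}^2\le C\|\eps\|_{L^3(\mu)}\|v\|^2_{L^3(\mu)} .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:D2}, $|D^2_{z,z'}S|$ is at most a constant times $H_{z,z'}$ with $1+Z$ in place of $Z$. Treat its three terms separately, and write the square of the integral over $z$ as an integral over $z_1,z_2$. In the third term apply the Mecke formula to the double sum over $\Xi$, with the retention indicators as additional marks. This adds at most two points to $\Xi$, and a subset of these to $\Xi^\varrho$. We obtain four integrals with respect to powers of $\mu$, with the weights
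\begin{gather*}
\pi(z_1,z')\pi(z_2,z'),\qquad \pi(z',z_1)\pi(z',z_2),\\
\pi(x_1,z_1)\pi(x_1,z')\pi(x_2,z')\pi(x_2,z_2),\qquad \pi(x,z_1)\pi(x,z_2)\pi(x,z').
\end{gather*}
In the last one we have used $\pi(x,z')^2\le C\pi(x,z')$.

Each weight is a product of $\pi$ over the edges of a tree whose vertices are the integration variables. Fix one vertex and integrate out the others, starting from the leaves. By~\eqref{eq:schur}, every one-dimensional marginal of the weighted measure is at most $Ca\,d\mu$.

The integrand is the mean of a product of two factors $1+Z$ and two factors $V$. By H\"older's inequality and~\eqref{eq:adm}, it is at most $C$ times the sum of $v^2$ over the vertices. This proves the first bound. For the second, the integrand is at most $C\eps(x)v(z_1)v(z_2)$, where $x$ is one of the vertices. H\"older's inequality for the weighted measure, with exponents $3,3,3$, finishes the proof.
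\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We must show that $\Sigma^2\asymp\Theta+N\E u_n^2$. The upper bound follows from~\eqref{eq:var}, \eqref{eq:schur} and Lemma~\ref{lem:D1}.

For the lower bound, note that $\E\nabla(x,z,\Xi)\asymp\pi(x,z)$. Here the lower estimate uses $\varphi'(v)\ge c/(1+v)$ and Jensen's inequality. By~\eqref{eq:D1} and the Mecke formula,
\[
S_1(z):=\E D_zS=\one_\B(z)u_n(z)-\rho(z),\qquad\text{where }\rho\asymp A^*1 .
\]
By~\eqref{eq:var}, $\int S_1^2d\mu\le\Sigma^2$. Thus $N\E u_n^2\le2\Sigma^2+C\Theta$, and it remains to prove $\Theta\le C\Sigma^2$. Since $\E u_n=0$, we have $\int S_1d\mu\le-c\Theta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:q2}
Nq^2\le C\Sigma^2 .
\end{equation}
This completes the proof when $q$ is bounded below, in particular when $\nu\ge1$. Assume from now on that $q\le1/8$.

Put $\ell_0=\ell-\varphi(0)$, so that $S_1=\one_\B\E\ell_0-(\one_\B\ell_0+\rho)$. By Markov's inequality, $a\le4q$ on a subset of $\B$ of measure at least $N/2$. On this subset $t\le8q$, and hence $\ell_0+\rho\le Cq$ by~\eqref{eq:ell}. Together with~\eqref{eq:q2} this gives $N(\E\ell_0)^2\le C\Sigma^2$. By~\eqref{eq:ell} again, $a\le C(\one_\B\ell_0+\rho)$. Therefore
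\begin{equation}\label{eq:a2}
\int a^2d\mu\le C\int(\one_\B\E\ell_0-S_1)^2d\mu\le C\Sigma^2 .
\end{equation}

Next let $\pi_2(z,z')=\int\pi(x,z)\pi(x,z')\mu(dx)$. Taking means in the exact formula for $D^2S$ yields
\[
\pi(z,z')\le C\big(|\E D^2_{z,z'}S|+\pi_2(z,z')\big).
\]
We have $\pi_2(z,z')\le Ca(z)$ and $\int\pi_2(z,z')\mu(dz')\le a(z)$, so $\int\pi_2^2\,d\mu^2\le C\int a^2d\mu$. By~\eqref{eq:var} and~\eqref{eq:a2}, it follows that $\int\pi^2d\mu^2\le C\Sigma^2$.

Let $x\in\B$ have its mark in $Q_j$. If $t(x)\le1$, then $\int\pi(x,z)^2\mu(dz)\ge ct_j$ by (K2). Otherwise $a(x)\ge1/2$. Hence Lemma~\ref{lem:cover}(iii) gives
\[
\Theta\le CN\sum_jP(Q_j)\min\{1,t_j\}\le C\int\pi^2d\mu^2+C\int a^2d\mu\le C\Sigma^2.\qedhere
\]
\end{proof}

\section{Central limit theorem for entropy}\label{sec:clt}

\subsection{Theoretical results}\label{sec:theory}

This subsection is auxiliary. It runs Tikhomirov's argument~\cite{Tik} with the identity~\eqref{eq:cov}; for related bounds obtained by Stein's method see~\cite{LPS,Tra,TY}. We give the details because the intermediate formulas are needed later.

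Let $X$ be a functional of $\Xi$ of polynomial growth, with mean $0$, variance $1$, distribution function $F$ and characteristic function $\chi$. Let $\Phi$ be the standard normal distribution function and $\Lambda(s)=\chi(s)-e^{-s^2/2}$. Put
\[
\beta=\E\int|D_zX|^3\mu(dz),\qquad \tau=\sup_{\varrho\in[0,1]}\tn{\int|D^2_{z,\cdot}X|\,\big(|D_zX|+|D^2_{z,\cdot}X|\big)(\Xi^\varrho)\,\mu(dz)} .
\]
With $e_s(v)=\int_0^ve^{isy}dy$, define
\[
\Gamma_s=\int U_z^X\,e_s(D_zX)\,\mu(dz),\quad \gamma(s)=\E\Gamma_s,\quad G_s=\Gamma_s-\gamma(s),\quad R(s)=\E[e^{isX}G_s].
\]

We use two classical Fourier inequalities. Let $G$ be $\Phi$ or a one-term Edgeworth approximation, with Fourier--Stieltjes transform $\widehat G$. For every $s_0>0$,
\begin{align}
\sup|F-G|&\le\frac1\pi\int_{-s_0}^{s_0}\frac{|\chi(s)-\widehat G(s)|}{|s|}\,ds+\frac{24\sup|G'|}{\pi s_0},\label{eq:esseen}\\
\sup|F-\Phi|&\ge\Big|\frac1{2\pi}\int_{-s_0}^{s_0}\Big(1-\frac{|s|}{s_0}\Big)\frac{\Lambda(s)}{-is}\,ds\Big| .\label{eq:fejer}
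\end{align}
The first is Esseen's inequality \cite[XVI.3]{Fel}. In the second, the expression inside the modulus is the value at $0$ of the convolution of $F-\Phi$ with the Fej\'er probability density.

\begin{lemma}\label{lem:ode}
For all $s$ we have $|\gamma(s)-1|\le\beta|s|/2$, $|R(s)|\le2\tau$ and
\begin{equation}\label{eq:ode}
\Lambda(s)=-\int_0^s\exp\Big(-\int_v^sy\gamma(y)\,dy\Big)\,v\big[(\gamma(v)-1)e^{-v^2/2}+R(v)\big]dv .
\end{equation}
With an absolute constant $C$,
\begin{equation}\label{eq:dom}
|\Lambda(s)|\le C(\beta+\tau)\min\{s^2,|s|^{-1}\}\qquad\text{for }|s|\le(\beta+\tau)^{-1},
\end{equation}
and consequently $\sup|F-\Phi|\le C(\beta+\tau)$.
\end{lemma}

\begin{proof}
Write $U=U^X$. By~\eqref{eq:cov}, $\gamma(0)=1$. The bound on $\gamma$ follows from $|e_s(v)-v|\le|s|v^2/2$ and $\|U_z\|_3\le\|D_zX\|_3$. Next,
\begin{equation}\label{eq:DGamma}
\begin{split}
D_{z'}\Gamma_s={}&\int D_{z'}U_z\;e_s(D_zX+D^2_{z,z'}X)\,\mu(dz)\\
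&+\int U_z\big[e_s(D_zX+D^2_{z,z'}X)-e_s(D_zX)\big]\mu(dz).
\end{split}
\end{equation}
The function $e_s$ is $1$-Lipschitz and vanishes at $0$. By the inequalities of Jensen and Minkowski and the exchangeability of $(\Xi,\Xi^\varrho)$, each integral has $\tn{\cdot}$-norm at most $\tau$. Hence $|R(s)|\le\|G_s\|_2\le\tn{DG_s}\le2\tau$.

Since $D_ze^{isX}=is\,e^{isX}e_s(D_zX)$, identity~\eqref{eq:cov} gives
\[
\chi'(s)=-s\,\E[e^{isX}\Gamma_s]=-s\gamma(s)\chi(s)-sR(s).
\]
Solving the resulting linear equation for $\Lambda$ gives~\eqref{eq:ode}.

Now apply~\eqref{eq:cov} with $G=e^{isX}G_s$:
\[
\E[Xe^{isX}G_s]=is\gamma(s)R(s)+is\,\E[e^{isX}G_s^2]+\E\int U_z\,e^{is(X+D_zX)}D_zG_s\,\mu(dz).
\]
Thus $|s\gamma(s)R(s)|\le4\tau+4|s|\tau^2$. For $|s|\le(\beta+\tau)^{-1}$ we have $\operatorname{Re}\gamma(s)\ge1/2$, and so $|sR(s)|\le16\tau\min\{|s|,1\}$. For such $s>0$, \eqref{eq:ode} yields
\[
|\Lambda(s)|\le C(\beta+\tau)\int_0^se^{-s(s-v)/4}\min\{v,1\}\,dv .
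\]
This proves~\eqref{eq:dom}, negative $s$ following by conjugation. The last claim follows from~\eqref{eq:esseen} with $s_0=(\beta+\tau)^{-1}$.
\end{proof}

\subsection{Application to entropy}

For either estimator, let $F_n$ be the distribution function of
\[
\sqrt{|B_n|}\;\frac{\widehat\ent_n-\hat\mu_{B_n}}{\sigma_n}=\frac S\Sigma ,
\]
and let $\Delta_n=\sup_x|F_n(x)-\Phi(x)|$. Recall that $\nu_n=\lambda|B_n'|b_n^p$ and that $\Theta_n$ is given by~\eqref{eq:Theta}.

\begin{thm}\label{thm:main}
Assume \textup{(b1), (K1), (K2)} and \textup{(L)}. There are constants $C,c,b_0>0$, depending only on $d,M,r_0,K$ and $\varphi$, with the following properties.
\begin{itemize}
\item[(a)] For every mark distribution $P$, which may depend on $n$,
\[
\Delta_n\le C\,\frac{\log(2+\Theta_n)}{\sqrt{\Theta_n}} .
\]
Moreover, $\Delta_n\to0$ if and only if $\Theta_n\to\infty$.
\item[(b)] If $\nu_n\ge1$, then for every $P$,
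\[
\Delta_n\le\frac C{\sqrt{\lambda|B_n|}}\min\Big\{\log\frac e{b_n},\ 1+\E\big(\log^+f(\xi)\big)^3\Big\},
\]
where the second entry is $\infty$ if $P$ has no density.
\item[(c)] If $\nu_n\ge1$ and $b_n\le b_0$, then there is a positive $C^\infty$ density, depending on $b_n$, for which
\[
\Delta_n\ge c\,\frac{\log(1/b_n)}{\sqrt{\lambda|B_n|}} .
\]
\end{itemize}
\end{thm}

Taking $B_n'=B_n$ and $\nu_n=1$ in (c) shows that the logarithm in (a) cannot be removed either.

\begin{cor}
Fix $\lambda$ and $P$. If $|B_n||B_n'|b_n^p\to\infty$, then
\[
\sqrt{|B_n|}\;\frac{\widehat\ent_n-\hat\mu_{B_n}}{\sigma_n}\xrightarrow[n\to\infty]{d}\mathcal N(0,1).
\]
If $P$ has a density in $L^2(\upsilon)$, this condition is also necessary.
\end{cor}

\begin{proof}
Since $\nu\le N$, Lemma~\ref{lem:cover}(ii) gives $\Theta\ge c\min\{\sqrt{N\nu},N\nu\}$. In the other direction, $\Theta\le N\nu\int ff_b\,d\upsilon\le N\nu\int f^2d\upsilon$.
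\end{proof}

For a fixed density the leading error term can be computed. For $r\in[0,1]$, let $h_r$ be the density of $Y+rY'$, where $Y$ and $Y'$ are independent and uniform on $[0,1)^d$. With $u=-\log f-\ent_f$ and $x=(y,\eta,\iota)\in\X$, define
\[
g(x)=\one_\B(x)u(\eta)-\one\{\iota=0\}h_r(y),\qquad A_\infty v(x)=\one_\B(x)\,\E\,v(y+rY',\eta,0),
\]
and
\[
\kappa_2=\int g^2d\bar\mu=\Var\log f(\xi)+\Big(1-\frac r3\Big)^d,\qquad
\kappa_3=\int\big(g^3+3(A_\infty g)^2-6gA_\infty g\big)d\bar\mu .
\]
The formula for $\kappa_2$ uses $\E u=0$ and $\int h_r^2=(1-r/3)^d$.

\begin{thm}\label{thm:edge}
In the setting of Theorem~\ref{thm:main}, let $P$ have a fixed density with $\E(\log^+f(\xi))^3<\infty$. Suppose that $b_n\to0$, $\nu_n\to\infty$ and $m_n/p_n\to r\in[0,1]$. Put $\alpha=\kappa_3\kappa_2^{-3/2}$. Then
\[
\lambda\sigma_n^2\to\kappa_2\qquad\text{and}\qquad\liminf_{n\to\infty}\sqrt{\lambda|B_n|}\,\Delta_n\ge\frac{|\alpha|}{6\sqrt{2\pi}} .
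\]
If $r>0$, or if $\log f(\xi)$ is non-lattice, then
\[
\sup_{x\in\R}\Big|F_n(x)-\Phi(x)-\frac{\alpha\,(1-x^2)\Phi'(x)}{6\sqrt{\lambda|B_n|}}\Big|=o\big((\lambda|B_n|)^{-1/2}\big),
\]
and therefore $\sqrt{\lambda|B_n|}\,\Delta_n\to|\alpha|/(6\sqrt{2\pi})$.
\end{thm}

\begin{rem}
For $r=0$ one finds $\kappa_3=\E u^3-6\E u^2-4$ for $\widehat\ent_f$, and $\kappa_3=\E u^3+2$ for $\widehat\ent^*_f$. For uniform marks these values are $-4$ and $2$. So the order $|B_n|^{-1/2}$ cannot be improved even under the assumptions of~\cite{AS}.
\end{rem}

\begin{rem}
Condition (K2) holds for the usual kernels but is not imposed in~\cite{AS}. In Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:edge} it enters only through Lemma~\ref{lem:cover}(i) and (ii). If $f$ is continuous and bounded away from zero on its support, as in \cite[Theorem 5.7]{AS}, then the support is a union of components of $M$ and $f_b$ is bounded below on it. Parts (i) and (ii) are then immediate. For such $f$, both results therefore hold without (K2), with constants depending on $f$.
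\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the notation of Section~\ref{sec:theory} with $X=S/\Sigma$. By Lemma~\ref{lem:D1},
\[
\beta\le C\Sigma^{-3}(\Theta+N\E|u_n|^3).
\]
Since $D^2_{z,z'}S(\omega)=D_zS(\omega+\delta_{z'})-D_zS(\omega)$, the same lemma shows that $V_{z,z'}=|D_zS|+|D^2_{z,z'}S|$ satisfies~\eqref{eq:adm} with $v=C(1+\one_\B|u_n|)$. Lemma~\ref{lem:tree} gives $\tau^2\le C\Sigma^{-4}(\Theta+N\E u_n^2)$. Theorem~\ref{thm:var} and Lemma~\ref{lem:ode} now yield
\begin{equation}\label{eq:master}
\tau\le\frac C{\sqrt\Theta},\qquad \Delta_n\le C(\beta+\tau)\le\frac C{\sqrt\Theta}\Big(1+\frac{\E|u_n|^3}{q+\E u_n^2}\Big).
\end{equation}

\begin{proof}[Proof of (a)]
By~\eqref{eq:ell} and Lemma~\ref{lem:cover}(iii), $\sup|u_n|\le C\log(2+\Theta)$. So~\eqref{eq:master} gives the bound, and hence the sufficiency of $\Theta_n\to\infty$.

For the necessity, suppose that $\Theta_n$ is bounded along a subsequence, and let the constants depend on this bound. If $N$ is bounded along a further subsequence, then $\Pro(S=0)\ge e^{-N}$ prevents $\Delta_n\to0$. So assume $N\to\infty$, and hence $q\to0$.

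Call an ordered pair of distinct points $(x,z)$ a \emph{link} if $w(x,z)>0$. By Lemma~\ref{lem:cover}(iii), the $t_j$ and $\sup t$ are bounded. Using also~\eqref{eq:rearr}, the mean number of links in $\Xi$ is at most
\[
N\sum_jP(Q_j)\sum_{i\sim j}t_i\le C\Theta\le C .
\]
Realise $\Xi$ as a $\frac12$-thinning of a Poisson process of intensity $2\mu$. The latter has $L'$ links, where $\E L'\le C$. Given this process, the first points of all its links are deleted with probability at least $2^{-L'}$. By Jensen's inequality, $\Xi$ has no link with probability at least $2^{-C}$.

On this event $X=\Xi(\B)\,\E\ell_0/\Sigma$, where $\ell_0=\ell-\varphi(0)$. By~\eqref{eq:ell}, $\E\ell_0\le C\E t\le Cq$. Hence the random variable $\Xi(\B)\,\E\ell_0/\Sigma$ has variance at most $CNq^2/\Theta=Cq\to0$. By Chebyshev's inequality, $X$ lies in an interval of vanishing length with probability bounded away from zero. Thus $\Delta_n\not\to0$.
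\end{proof}

\begin{proof}[Proof of (b)]
Here $q\ge c$ and $\Theta\ge cN$ by Lemma~\ref{lem:cover}(ii). Insert Lemma~\ref{lem:u} into~\eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of (c)]
Let $L=p\log(1/b)$, which is large if $b_0$ is small. Note that $N\ge\nu b^{-p}\ge e^L$. Choose a smooth density $f^\circ$ supported in a ball $\mathcal O$ of radius $r_1b/2$, and put
\[
f=\frac{1-L^{-2}}{\upsilon(M)}+L^{-2}f^\circ .
\]
On $\mathcal O$ we have $W=\log(f_b+1/\nu)=L-2\log L+O(1)$, and $P(\mathcal O)=L^{-2}+O(e^{-L})$. Outside the concentric ball of radius $2b$ we have $W=O(1)$. The remaining set has probability $O(e^{-L})$, and $W=O(L)$ on it. So $\E W=O(1)$, and $u_n=-W+O(1)$ by~\eqref{eq:W}. For large $L$ it follows that
\[
\E u_n^2\le C,\qquad \E u_n^3\le-L/2,\qquad \E|u_n|^3\le CL,\qquad \E u_n^4\le CL^2 .
\]
Consequently $\Sigma^2\asymp N$, $\tau\le CN^{-1/2}$ and $\beta\le CLN^{-1/2}$.

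By Lemma~\ref{lem:D1}, both $D_zS$ and $U^S_z$ are at bounded $L^4(\Pro)$ distance from $\one_\B(z)u_n(z)$. Since $|e_s(v)-v-isv^2/2|\le s^2|v|^3/6$, we get $\gamma(s)=1+is\alpha_n/2+O(s^2L^2/N)$, where
\[
\alpha_n=\Sigma^{-3}\,\E\int U^S_z(D_zS)^2\mu(dz)=\Sigma^{-3}N\big(\E u_n^3+O(1)\big)\le-cLN^{-1/2}.
\]
For $|s|\le1$, the exponential in~\eqref{eq:ode} equals $e^{-(s^2-v^2)/2}(1+O(\beta))$. As $L^2/N\le CN^{-1/2}$, this gives
\[
\Lambda(s)=\frac{(is)^3}6\,\alpha_ne^{-s^2/2}+O(s^2N^{-1/2}),\qquad|s|\le1 .
\]
By~\eqref{eq:fejer} with $s_0=1$, $\Delta_n\ge(cL-C)N^{-1/2}$. This proves (c) for small $b_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

In this subsection constants may depend on $f$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\bar\mu)$. Note that $N\ge\nu\to\infty$. Put
\[
\psi=(A_\infty^*A_\infty-A_\infty-A_\infty^*)g,\qquad\text{so that}\qquad \kappa_3=\int g^3d\bar\mu+3\langle g,\psi\rangle .
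\]
We first identify the limits of the difference operators.

\begin{lemma}\label{lem:lin}
Both $DS$ and $U^S$ converge to $g$ in $L^3(\Pro\otimes\bar\mu)$. Moreover, $\|S-I(g)\|_2^2=o(N)$ and $\Sigma^2/N\to\kappa_2$. The field $\Omega_{z'}=\int D^2_{z,z'}S\,g(z)\,\mu(dz)$ satisfies $\tn{\Omega-\psi}^2=o(N)$.
\end{lemma}

\begin{proof}
We have $Av(y,\eta,\iota)=\one_\B\,\E\big[\mathcal K_n(v(y+r_nY',\cdot,0))(\eta)\big]$. So $A$ is a tensor product of $\mathcal K_n$ and an average of translations. By Lemma~\ref{lem:conv} and the $L^2$-continuity of translations, $A\to A_\infty$ and $A^*\to A_\infty^*$ strongly on $L^2(\bar\mu)$. Since $A^*1$ is bounded and $A_\infty^*1=\one\{\iota=0\}h_r$, Lemma~\ref{lem:conv} also gives $g_n\to g$ in $L^3(\bar\mu)$.

The convergence of $DS$ now follows from Lemma~\ref{lem:D1} and~\eqref{eq:eps}, and that of $U^S$ from the contraction property of $\mathcal P_\varrho$. The Poincar\'e inequality gives $\|S-I(g)\|_2^2=o(N)$, and $\Var I(g)=N\kappa_2$.

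By~\eqref{eq:D2},
\[
\Omega_{z'}=(A^*A-A-A^*)g(z')+I\big(\pi(\cdot,z')Ag\big)+O\Big(\int H_{z,z'}|g(z)|\,\mu(dz)\Big).
\]
The first term tends to $\psi$ in $L^2(\bar\mu)$. The second has squared $\tn{\cdot}$-norm at most $C\int\eps^2(Ag)^2d\mu$, by~\eqref{eq:schur}. By H\"older's inequality and Lemma~\ref{lem:tree}, the last two terms therefore have squared norm at most $C\|\eps\|_{L^3(\mu)}\|g\|^2_{L^3(\mu)}$. This is $o(N)$ by~\eqref{eq:eps}.
\end{proof}

\begin{lemma}\label{lem:point}
For every fixed $s$, $\sqrt N\,\Lambda(s)\to\frac16(is)^3\alpha\,e^{-s^2/2}$.
\end{lemma}

\begin{proof}
Let $s\neq0$, $s'=s/\Sigma$ and $U=U^S$, so that $\Sigma^2\Gamma_s=\int U_z\,e_{s'}(D_zS)\,\mu(dz)$. The function $U_z(e_{s'}(D_zS)-D_zS)/s'$ is dominated by $|U_z|(D_zS)^2/2$, which is uniformly integrable by Lemma~\ref{lem:lin}. It converges to $ig^3/2$ in $\Pro\otimes\bar\mu$-measure. Hence
\begin{equation}\label{eq:gammalim}
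\sqrt N(\gamma(s)-1)\to\frac{is}2\,\kappa_2^{-3/2}\int g^3d\bar\mu .
\end{equation}

Next put
\[
V_{z,z'}=|D_zS-g(z)|+|D^2_{z,z'}S|+|g(z)|\min\{2,|s'g(z)|\}.
\]
By Lemma~\ref{lem:D1}, it satisfies~\eqref{eq:adm} with $v=C(\bar\eps+|g_n-g|+|g|\min\{2,|s'g|\})$, and $\int v^2d\mu=o(N)$. Dropping the indices $z,z'$, we have
\begin{align*}
|e_{s'}(DS+D^2S)-g|&\le V,\\
\big|U\,[e_{s'}(DS+D^2S)-e_{s'}(DS)]-g\,D^2S\big|&\le|D^2S|\big(|U-g|+|g|\min\{2,|s'|(|g|+V)\}\big)\\
&\le|D^2S|\Big(\int_0^1\mathcal P_\varrho V\,d\varrho+2V\Big).
\end{align*}
For the last step, distinguish the cases $V\ge|g|$ and $V<|g|$. Insert these bounds into~\eqref{eq:DGamma}. Lemma~\ref{lem:tree} and exchangeability give
\[
\tn{\Sigma^2D\Gamma_s-\int_0^1\varrho\,\mathcal P_\varrho\Omega\,d\varrho-\Omega}^2=o(N).
\]
By Lemma~\ref{lem:lin} and the Poincar\'e inequality, $\|\Sigma^2G_s-\frac32I(\psi)\|_2=o(\sqrt N)$. Since also $\|sX-s'I(g)\|_2\to0$, we obtain
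\begin{align*}
\Sigma^2R(s)&=\tfrac32\,\E\big[e^{is'I(g)}I(\psi)\big]+o(\sqrt N)\\
&=\tfrac32\exp\Big(\int(e^{is'g}-1-is'g)\,d\mu\Big)\int\psi\,(e^{is'g}-1)\,d\mu+o(\sqrt N),
\end{align*}
where the second line uses the Mecke formula. By dominated convergence,
\begin{equation}\label{eq:Rlim}
\sqrt N\,R(s)\to\frac{3is}2\,\kappa_2^{-3/2}\langle g,\psi\rangle\,e^{-s^2/2}.
\end{equation}

By~\eqref{eq:master} and Lemma~\ref{lem:u}, $\beta+\tau\le CN^{-1/2}$. We may therefore pass to the limit in~\eqref{eq:ode} by bounded convergence. With~\eqref{eq:gammalim} and~\eqref{eq:Rlim}, the limit of $\sqrt N\Lambda(s)$ is $-e^{-s^2/2}\int_0^s\frac{i\alpha v^2}2\,dv$, as claimed.
\end{proof}

\begin{lemma}\label{lem:high}
If $r>0$ or $\log f(\xi)$ is non-lattice, then $\E e^{isS}=O(1/N)$, uniformly for $s$ in compact subsets of $\R\setminus\{0\}$.
\end{lemma}

\begin{proof}
Put $v_s=e^{-isg}-1$. The continuous function $s\mapsto\int|v_s|^2d\bar\mu$ is positive for $s\ne0$. In the non-lattice case this follows by considering $g$ on $\B$. If $r>0$, it holds because $g=-h_r(y)$ for $\iota=0$ and $y\notin[0,1]^d$, where the continuous function $h_r$ takes arbitrarily small positive values.

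Define
\[
\mathcal Y=\int v_s(z)\big(e^{isD_zS}-1\big)\mu(dz)-I(v_s),\qquad \bar y=\E\mathcal Y .
\]
By Lemma~\ref{lem:lin}, $\bar y=N\big(\int|v_s|^2d\bar\mu+o(1)\big)$ uniformly on compact sets. So $|\bar y|\ge cN$ for large $n$. Also $|D_{z'}\mathcal Y|\le2+2|s|\int|D^2_{z,z'}S|\,\mu(dz)$. Hence $\tn{D\mathcal Y}^2\le CN$, by Lemma~\ref{lem:tree} with $V=1$.

For $G$ of polynomial growth, the Mecke formula gives $\E[I(v_s)e^{isS}G]=\E\int v_sD_z(e^{isS}G)\,d\mu$. Equivalently,
\[
\E[e^{isS}G\,\mathcal Y]=-\E\int v_s(z)\,e^{is(S+D_zS)}D_zG\,\mu(dz).
\]
Taking $G=1$ and $G=\mathcal Y$, we find $\E[e^{isS}\mathcal Y]=0$ and $|\E[e^{isS}\mathcal Y^2]|\le CN$. Since $\bar y^2=(\mathcal Y-\bar y)^2-\mathcal Y^2+2\bar y\mathcal Y$, the Poincar\'e inequality yields $|\bar y|^2|\E e^{isS}|\le CN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
The limit of $\lambda\sigma_n^2=\Sigma^2/N$ is given by Lemma~\ref{lem:lin}. By~\eqref{eq:dom} there is $c_0>0$ such that $\sqrt N|\Lambda(s)/s|\le C\min\{|s|,s^{-2}\}$ for $|s|\le c_0\Sigma$. Lemma~\ref{lem:point} and dominated convergence give
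\begin{equation}\label{eq:L1}
\int_{|s|\le c_0\Sigma}\Big|\sqrt N\Lambda(s)-\frac{(is)^3}6\,\alpha\,e^{-s^2/2}\Big|\frac{ds}{|s|}\to0 .
\end{equation}
Apply~\eqref{eq:fejer}, and let first $n\to\infty$ and then $s_0\to\infty$. This yields
\[
\liminf_{n\to\infty}\sqrt N\Delta_n\ge\frac{|\alpha|}{12\pi}\int_\R s^2e^{-s^2/2}ds=\frac{|\alpha|}{6\sqrt{2\pi}} .
\]

For the expansion, let $G(x)=\Phi(x)+\alpha(1-x^2)\Phi'(x)/(6\sqrt N)$. Its transform is $\widehat G(s)=e^{-s^2/2}\big(1+\alpha(is)^3/(6\sqrt N)\big)$. Apply~\eqref{eq:esseen} with $s_0=c_1\Sigma$, where $c_1>c_0$ is fixed. The range $|s|\le c_0\Sigma$ contributes $o(N^{-1/2})$ by~\eqref{eq:L1}. The remaining range contributes $O(1/N)$ by Lemma~\ref{lem:high}. Hence $\limsup_n\sqrt N\sup|F_n-G|\le C/c_1$, and we let $c_1\to\infty$. The last assertion holds because $|1-x^2|\Phi'(x)$ is maximal at $x=0$.
\end{proof}

\end{document}
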